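\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newcommand{\A}{\mathbf{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{\textbf{\large Minimal error momentum Bregman-Kaczmarz\\ with vanishing step sizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bregman-Kaczmarz method with exact minimal error momentum optimizes the momentum parameter in every iteration, but its step size has to be prescribed. We ask what is lost if this step size is too small by a factor $\omega$. The known bound on the number of iterations grows like $1/\omega$. For smooth objectives and under a mild randomness condition on the sketches, we prove that the loss is at most of order $\log^2(1/\omega)$, and that this is sharp. For isotropic Gaussian rows in dimension $n$, the number of iterations per digit of the $\mathcal L_2$-error is of the exact order $n\log(1/\omega)+\log^2(1/\omega)$. The step sizes may even be summable: the method converges for step sizes proportional to $2^{-k^p}$ if $p<1/2$, and it can fail to converge if $p>1/2$. For the sparse Kaczmarz method, the logarithmic bound holds asymptotically for almost every right-hand side. The reason is that the method alternates between long and short steps, whose logarithmic lengths perform a symmetric random walk with increments that do not depend on $\omega$.
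\end{abstract}

\section{Introduction}

Let $\varphi\colon\RR^n\to\RR$ be $\sigma$-strongly convex, let $\A\in\RR^{m\times n}$, let $b\neq0$ lie in the range of $\A$, and let $\hat x$ be the solution of
\begin{align}\label{eqn:problem}
\min\varphi(x)\qquad\text{s.t. }\A x=b.
\end{align}
Bregman-Kaczmarz methods approach $\hat x$ while accessing only a random sketch $S_k^T\A x=S_k^Tb$ of the system in iteration $k$, for instance a single row. Lorenz and Winkler~\cite{LW23} studied the heavy ball version
\begin{align*}
x_{k+1}^*&=x_k^*-\alpha_k\A^TS_kS_k^T(\A x_k-b)+\beta_k(x_k^*-x_{k-1}^*),\\
x_{k+1}&=\nabla\varphi^*(x_{k+1}^*).
\end{align*}
In their method with \emph{exact minimal error momentum} (BK-EM), the step size $\alpha_k$ is given and $\beta_k\in\RR$ minimizes the Bregman distance $D_{k+1}$ between $x_{k+1}$ and $\hat x$. A scalar recursion makes this possible without knowing $\hat x$.

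The standard step size is $\alpha_k=\sigma/\|\A^TS_k\|^2$. For this choice it is shown in~\cite[Theorem~4.3]{LW23} that $\EE[D_k]\le(1-\theta)^kD_0$, where $1-\theta$ is the contraction factor known for the method without momentum. We ask:
\begin{center}
\emph{How fast is BK-EM if the step size is too small by a factor $\omega\ll1$?}
\end{center}
This happens when only crude bounds for $\sigma$ or $\|\A^TS_k\|$ are available. It also happens implicitly in the sparse Kaczmarz method with the standard step size, see Remark~\ref{rem:sparse}.

The argument of~\cite{LW23} gives the factor $1-\omega\theta$. Without momentum, a loss of order $1/\omega$ does occur: for $\varphi=\frac12\|\cdot\|^2$, no step removes more than a fraction $\omega$ of the error. A constant momentum parameter $\beta$ still loses a power of $\omega$. Indeed, for the same $\varphi$ the expected errors obey recursions with characteristic polynomials $s^2-(1+\beta-\omega\mu)s+\beta$, where $0<\mu\le1$. Their value at $s=1$ is $\omega\mu$, so there is a root of modulus at least $1-\sqrt\omega$. It is not evident that exact momentum does better, since its line search runs along the old direction and all new information enters with weight $\omega$.

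\subsection{Contribution and outline}

Write $L=1+\log(1/\omega)$. We show that exact momentum reduces the loss from a power of $1/\omega$ to a power of $L$, and we determine this power.

\begin{enumerate}
\item[(i)] For smooth $\varphi$ and every matrix $\A$, BK-EM needs $O(L^2/\theta)$ iterations per digit (Theorem~\ref{thm:general}). The size of the sampled residual must not be deterministic, which can always be arranged by halving the step size at random. The result also covers decreasing step sizes. In particular, the method converges for $\omega_k=\omega_02^{-k^p}$ with $p<1/2$.
\item[(ii)] If small sampled residuals are unlikely, the bound improves to $O(L/\theta+L^2)$ (Theorem~\ref{thm:smallball}).
\item[(iii)] For isotropic Gaussian rows, both terms in (ii) are necessary, and the method can fail to converge for $p>1/2$ (Theorem~\ref{thm:lower}).
\end{enumerate}
For the nonsmooth function $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|^2$ we obtain an asymptotic version of~(i) for almost every $b$ (Corollary~\ref{cor:sparse}). We do not prove a global bound of this kind for nonsmooth $\varphi$, and we leave the case $p=1/2$ open.

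The mechanism is the following. Let $\pi_k$ be the slope of the error along the momentum direction, $h_k$ the curvature in this direction and $r_k$ the size of the sampled residual. In a wide range of slopes,
\begin{align*}
\pi_{k+1}\pi_k\approx\omega h_kr_k^2,\qquad\text{and hence}\qquad
\pi_{k+2}\approx\pi_k\,\frac{r_{k+1}^2}{r_k^2}.
\end{align*}
The step size cancels in the second relation, and $r_k$, $r_{k+1}$ are nearly independent copies of each other. Thus $\log\pi_{2k}$ is close to a symmetric random walk on an interval of length about $L$. At either end of the interval, the line search gains as much as a Kaczmarz step of full length, up to a constant. We make this rigorous in Section~\ref{sec:walk}. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds.

\subsection{Related work}

Linear convergence of the randomized Kaczmarz method is due to Strohmer and Vershynin~\cite{SV09}. The sparse variant and its exact step size come from~\cite{LSW14}, and their linear rate from~\cite{SL19}. The minimal error choice of heavy ball parameters for Kaczmarz methods was proposed by Zeng, Han, Su and Xie~\cite{ZHSX24}, and was carried over to problem~\eqref{eqn:problem} in~\cite{LW23} and~\cite{ZHSX23}. A recent extension to noisy and corrupted data is~\cite{ZZWZ26}. Deterministic relatives are the memory gradient method~\cite{MC69} and the adaptive heavy ball method of~\cite{GTD24}. Apart from BK-EM, these momentum methods optimize step size and momentum jointly. For general $\varphi$ this requires either a two-dimensional search or a quadratic majorant, which again contains~$\sigma$. For stochastic heavy ball methods with prescribed momentum we refer to~\cite{LR20,BCW22,GD26}.

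The closest result to ours is~\cite[Theorem~4.3]{LW23}. Its estimate contains an additional decrease due to momentum, which is not quantified there. Our upper bounds can be read as sharp estimates of this term, summed over many iterations. We are not aware of an earlier rate for BK-EM which is better than linear in $\omega$, nor of a convergence result without the Robbins-Monro condition $\sum_k\omega_k=\infty$~\cite{RM51}.

The use of concave test functions to bound hitting times is standard for random walks with small drift, see~\cite{MPW17}. Our two-step relation resembles the critical random difference equation studied in~\cite{BBE97}. We need no results from these two works.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\mathcal R(\cdot)$ for the range of a matrix, $\|e\|_T=\langle e,Te\rangle^{1/2}$ for $T\succeq0$, and $\log_+=\max\{\log,0\}$. The expectation conditional on all randomness before iteration $k$ is $\EE_k$. Dividing $\varphi$, $x_k^*$ and $\alpha_k$ by $\sigma$ does not change $x_k$, so we assume $\sigma=1$ from now on.

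The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the numbers $K$, $\delta$ and, where it is assumed, $\Gamma$ introduced below.

\subsection{Convex analysis}

For $x=\nabla\varphi^*(x^*)$, the Bregman distance to the solution is
\begin{align*}
F(x^*):=D_\varphi^{x^*}(x,\hat x)=\varphi^*(x^*)-\langle x^*,\hat x\rangle+\varphi(\hat x)\ge\tfrac12\|x-\hat x\|^2.
\end{align*}
The function $F$ is convex, and its gradient $\nabla F(x^*)=x-\hat x$ is $1$-Lipschitz. Its sublevel sets are compact because $\varphi$ is finite everywhere. We set
\begin{align*}
V=\mathcal R(\A^T),\qquad D_k=F(x_k^*),\qquad e_k=\hat x-x_k,\qquad d_k^*=x_k^*-x_{k-1}^*,
\end{align*}
and we suppose that $D_0>0$.

\begin{as}\label{as:smooth}
The function $\varphi^*$ is twice continuously differentiable near $\mathcal K=\{x^*\in V:F(x^*)\le D_0\}$. For some $K\ge1$, its Hessian satisfies $\nabla^2\varphi^*\succeq K^{-1}I$ on $\mathcal K$ and is Lipschitz on $\mathcal K$ with constant $K/\sqrt{2D_0}$.
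\end{as}

This holds with $K=1$ for $\varphi=\frac12\|\cdot\|^2$. By the inverse function theorem and compactness, it holds with some $K$ for every strongly convex $\varphi\in C^3(\RR^n)$.

\subsection{The method and its sketches}

Let $(S_k,\xi_k)$ be independent copies of a pair $(S,\xi)$, where $S$ is a random matrix with $m$ rows, $\A^TS\ne0$ and $\xi\in(0,1]$. The factor $\xi$ allows for randomized step sizes and may be equal to $1$. Algorithm~\ref{alg:EM} is~\cite[Algorithm~2]{LW23} with the step sizes considered here.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State \textbf{Input:} deterministic relaxation parameters $\omega_k\in(0,1]$
\State \textbf{Initialization:} $x_{-1}^*=x_0^*=0$, $x_0=\nabla\varphi^*(0)$, $s_0=0$
\For{$k=0,1,\dots$}
\State draw $(S_k,\xi_k)$ and set $\alpha_k=\omega_k\xi_k/\|\A^TS_k\|^2$
\State $y_k^*=x_k^*-\alpha_k\A^TS_kS_k^T(\A x_k-b)$
\State $\beta_k\in\argmin_{\beta\in\RR}\varphi^*(y_k^*+\beta d_k^*)-\beta s_k$
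\State $x_{k+1}^*=y_k^*+\beta_kd_k^*$ and $x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$
\State $s_{k+1}=\beta_ks_k-\alpha_k\langle S_k^T(\A x_k-b),S_k^Tb\rangle$
\EndFor
\end{algorithmic}
\caption{BK-EM with relaxed step sizes}
\label{alg:EM}
\end{algorithm}

By induction $s_k=\langle d_k^*,\hat x\rangle$, so $\beta_k$ minimizes $F(y_k^*+\beta d_k^*)$. Let
\begin{align*}
T=\xi\,\frac{\A^TSS^T\A}{\|\A^TS\|^2},\qquad\rho(e)=\big(\EE\|e\|_T^2\big)^{1/2},
\end{align*}
and define $T_k$ from $(S_k,\xi_k)$ in the same way. Then
\begin{align}\label{eqn:recursion}
d_{k+1}^*=\omega_kT_ke_k+\beta_kd_k^*,\qquad\langle e_{k+1},d_k^*\rangle=0.
\end{align}
As usual, we suppose that the sketches see the whole system, that is, $\mathcal R(\EE T)=V$. Apart from the stated assumptions, Section~\ref{sec:walk} and Theorems~\ref{thm:general} and~\ref{thm:smallball} use only that the $T_k$ are independent and identically distributed with $0\preceq T_k\preceq I$ and range in $V$. These results hold for the recursion~\eqref{eqn:recursion} with any starting points $x_{-1}^*,x_0^*\in V$.

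\begin{as}\label{as:errorbound}
There is $\theta\in(0,1]$ with $\rho(\nabla F(x^*))^2\ge2\theta F(x^*)$ for all $x^*\in V$.
\end{as}

This is the error bound used in~\cite{LW23}. In the notation of that paper, it holds with $\theta=\sigma\lambda_{\min}(M)/(2\gamma)$ if $\xi=1$, and with half this value if $\xi\ge\frac12$. The next assumption says that the size of the sampled residual fluctuates.

\begin{as}\label{as:dispersion}
There is $\delta\in(0,1]$ such that, for an independent copy $T'$ of $T$ and all $e\in\RR^n$,
\begin{align*}
\PP\big(\|e\|_{T'}\ge(1+\delta)\|e\|_T\big)\ge\delta.
\end{align*}
\end{as}

The last assumption is needed only for the refined bound in Theorem~\ref{thm:smallball}.

\begin{as}\label{as:smallball}
There is $\Gamma$ such that $\PP(\|e\|_T\le t\rho(e))\le\Gamma t$ for all $t>0$ and all $e$ with $\rho(e)>0$.
\end{as}

\begin{ex}\label{ex:sketches}\mbox{}
\begin{enumerate}
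\item[(i)] \textbf{Random halving.} Let $\xi$ be uniform on $\{\frac12,1\}$ and independent of $S$. Then Assumption~\ref{as:dispersion} holds with $\delta=\frac18$ for every matrix and every distribution of $S$. Indeed, $S'$ gives at least as large a normalized residual as $S$ with probability at least $\frac12$, and independently $(\xi,\xi')=(\frac12,1)$ with probability $\frac14$.
\item[(ii)] \textbf{Single row sketching.} Let $\xi=1$ and let each row $\A_i$ be drawn with positive probability. By compactness of the unit sphere of $V$, Assumption~\ref{as:dispersion} holds unless there is an $e$ with $|\A_ie|=\|\A_i\|$ for all $i$. For $m>n\ge2$, almost no matrix admits such an $e$, since the first $n$ equations leave only finitely many candidates.
\item[(iii)] \textbf{Gaussian rows.} Let $\varphi=\frac12\|\cdot\|^2$, $\A=I$, $S\sim\mathcal N(0,I)$, $\xi=1$ and $n\ge3$. Then $T=vv^T$ with $v$ uniform on the unit sphere, $\rho(e)=\|e\|/\sqrt n$ and $\theta=1/n$. The law of $\|e\|_T/\rho(e)$ does not depend on $e\neq0$, and its density is bounded by an absolute constant. Hence all four assumptions hold with absolute constants $K$, $\delta$ and $\Gamma$.
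\end{enumerate}
\end{ex}

\section{Exact momentum as a random walk}\label{sec:walk}

In this section, Assumptions~\ref{as:smooth}-\ref{as:dispersion} are in force, and the relaxation parameters satisfy
\begin{align}\label{eqn:omega}
\tfrac12\omega_k\le\omega_{k+1}\le\omega_k\le1.
\end{align}
We use the abbreviations
\begin{align*}
r_k=\|e_k\|_{T_k},\quad\rho_k=\rho(e_k),\quad\ell_k=\|d_k^*\|,\quad u_k=d_k^*/\ell_k,\quad\pi_k=|\langle e_k,u_k\rangle|,
\end{align*}
with $u_k=0$ if $\ell_k=0$. The line search gives $D_{k+1}\le F(y_k^*)\le D_k$, so all dual iterates lie in the convex set $\mathcal K$. Let $H_k$ be the average of $\nabla^2\varphi^*$ over the segment from $x_k^*$ to $x_{k+1}^*$, and let $h_k=\langle u_k,H_ku_k\rangle$, with $h_k=1$ if $u_k=0$. Then $h_k\in[1/K,1]$ and $e_k-e_{k+1}=H_kd_{k+1}^*$. In particular,
\begin{align}\label{eqn:rho}
|\rho_{k+1}-\rho_k|\le\|e_{k+1}-e_k\|\le\ell_{k+1},\qquad 2\theta D_k\le\rho_k^2\le2D_0.
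\end{align}

\begin{lem}\label{lem:onestep}
In every iteration it holds that
\begin{enumerate}
\item[(i)] $D_k-D_{k+1}\ge\max\{\frac12\omega_kr_k^2,\frac14\pi_k^2\}$,
\item[(ii)] $\pi_k\le\ell_{k+1}$ and $\|d_{k+1}^*-h_k^{-1}\langle e_k,u_k\rangle u_k\|\le2K\omega_kr_k$,
\item[(iii)] $|\pi_{k+1}\ell_{k+1}-\omega_kr_k^2|\le\omega_kr_k\ell_{k+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $t_k=\omega_kT_ke_k$ satisfies $\|t_k\|\le\omega_kr_k$ and $\langle e_k,t_k\rangle=\omega_kr_k^2$. The descent lemma gives $F(y_k^*)\le D_k-\frac12\omega_kr_k^2$ and $D_{k+1}\le F(y_k^*)-\frac12\tilde\pi^2$, where $\tilde\pi=|\langle\nabla F(y_k^*),u_k\rangle|$. Since $\pi_k\le\tilde\pi+\omega_kr_k$, we obtain~(i).

Claim (ii) is clear if $u_k=0$. Otherwise,~\eqref{eqn:recursion} gives $\langle e_k,u_k\rangle=\langle H_kd_{k+1}^*,u_k\rangle$, and so $\pi_k\le\ell_{k+1}$. As $d_{k+1}^*-t_k$ is a multiple of $u_k$, the same equation yields
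\begin{align*}
d_{k+1}^*=t_k+h_k^{-1}\big(\langle e_k,u_k\rangle-\langle H_kt_k,u_k\rangle\big)u_k,
\end{align*}
which proves (ii). Finally, by~\eqref{eqn:recursion},
\begin{align*}
\langle e_{k+1},d_{k+1}^*\rangle=\langle e_{k+1},t_k\rangle=\omega_kr_k^2-\langle H_kd_{k+1}^*,t_k\rangle,
\end{align*}
and (iii) follows.
\end{proof}

From (ii) and (iii) we get
\begin{align}\label{eqn:crude}
\ell_{k+1}\le K\pi_k+2K\omega_kr_k,\qquad
\pi_{k+1}\le\frac{\omega_kr_k^2}{\pi_k}+\omega_kr_k\quad\text{if }\pi_k>0.
\end{align}
The state of our random walk is the logarithm of the normalized slope
\begin{align*}
z_k=\frac{\pi_k}{\omega_k\rho_k}.
\end{align*}
If $\rho_k=0$, then $x_k=\hat x$ and we put $z_k=0$. A small value of $z_k$ leads to a decrease which does not depend on the step size.

\begin{lem}\label{lem:boundary}
For every $Z\ge1$ there is $c_Z>0$, depending only on $K$ and $Z$, such that $z_k\le Z$ implies $\EE_k[D_{k+2}]\le D_k-c_Z\rho_k^2$.
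\end{lem}

\begin{proof}
We have $\EE_k[r_k^2]=\rho_k^2$. If $\omega_k\ge1/(8KZ)$, the claim follows from Lemma~\ref{lem:onestep}(i). Otherwise, let $\rho_k>0$ and consider the event $r_k\ge\rho_k/2$, which carries at least $\frac34$ of $\EE_k[r_k^2]$. On this event,~\eqref{eqn:crude} gives $\ell_{k+1}\le4KZ\omega_kr_k$, and Lemma~\ref{lem:onestep}(iii) gives
\begin{align*}
\pi_{k+1}\ge\frac{r_k}{4KZ}-\omega_kr_k\ge\frac{r_k}{8KZ}.
\end{align*}
Now use $D_{k+2}\le D_k-\frac14\pi_{k+1}^2$.
\end{proof}

Next we describe one move of the walk. Fix $k$ with $z_k>0$ and set
\begin{align*}
a=\frac{\|e_k\|_{T_k}}{\rho_k},\qquad a'=\frac{\|e_k\|_{T_{k+1}}}{\rho_k},\qquad
\epsilon=\frac{\sqrt{\omega_k}\,z_k}{8},\qquad\chi=\frac{1+a+a'}{\sqrt{z_k}}.
\end{align*}
Both $a$ and $a'$ are evaluated at $e_k$. Given the past, they are therefore independent and identically distributed, with second moment $1$. The duration $\nu$ and the jump $J$ of the move are
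\begin{align*}
(\nu,J)=\begin{cases}
(1,-1),&a\le\epsilon,\\
(2,0),&a'\le\epsilon<a,\\
(2,\,2\log(a'/a)),&\min\{a,a'\}>\epsilon.
\end{cases}
\end{align*}
The first two cases take care of very small residuals. Note that $k+\nu$ is a stopping time. For a threshold $Z$, let $\mathcal A$ be the event that
\begin{align*}
z_{k+\nu}>Z\qquad\text{and}\qquad\ell_{k+i}\le\rho_k/4\quad\text{for }1\le i\le\nu.
\end{align*}

\begin{lem}\label{lem:twostep}
There are constants $Z_1,C_1$, depending only on $K$, such that the following holds if $Z_1\le Z<z_k\le1/\omega_k$. On the event $\mathcal A$, we have $\log z_k+J>0$ and
\begin{align*}
\log z_{k+\nu}\le\log z_k+J+C_1\chi+\log(\omega_k/\omega_{k+\nu}).
\end{align*}
\end{lem}

\begin{proof}
We relabel the times $k,k+1,k+2$ as $0,1,2$ and write $z=z_0$, $\omega=\omega_0$. We measure $\pi_i,\ell_i,r_i,\rho_i$ in units of $\rho_0$, so that $\rho_0=1$, $r_0=a$ and $\pi_0=\omega z$. Let $Z_1\ge400K^2$; the constants $C$ below do not depend on $Z_1$. We have $\sqrt\omega\le z^{-1/2}\le\min\{\chi,1/(20K)\}$, and~\eqref{eqn:crude} gives
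\begin{align}\label{eqn:pi1upper}
\pi_1\le a^2/z+\omega a.
\end{align}
If $a\le\epsilon$, then $\pi_1\le\frac9{64}\omega z$ and $\rho_1\ge\frac34$. Hence $z_1\le\frac3{16}z\,\omega_0/\omega_1$, which proves the claim in this case. From now on let $a>\epsilon$.

\emph{First iteration.} By Lemma~\ref{lem:onestep}(ii) and $\omega z=8\sqrt\omega\,\epsilon$,
\begin{align}\label{eqn:ell1}
\ell_1\le\omega(z+2Ka)/h_0\qquad\text{and}\qquad\ell_1\le10K\sqrt\omega\,a\le C\chi.
\end{align}
Lemma~\ref{lem:onestep}(iii) now gives
\begin{align*}
\pi_1\ge\frac{\omega a^2}{\ell_1}\Big(1-\frac{\ell_1}{a}\Big)\ge\frac{h_0a^2}{z+2Ka}\big(1-10K\sqrt\omega\big).
\end{align*}
Since $\pi_1\le\ell_2\le\frac14$, this forces $a\le C\sqrt z$. Using also $a^2/z\ge\omega z/64$, we conclude that
\begin{align}\label{eqn:pi1lower}
\pi_1\ge\frac{h_0a^2}{z}\,\ee^{-C\chi}\qquad\text{and}\qquad\pi_1\ge c\,\omega z.
\end{align}
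Moreover, $\ell_1\le C\omega z\le C\sqrt\omega\,\epsilon$ by~\eqref{eqn:ell1}. From $r_1\le a'+\ell_1$ we thus get
\begin{align}\label{eqn:r1}
r_1\le\max\{a',\epsilon\}\,\ee^{C\chi}\qquad\text{and}\qquad r_1\le1+a'.
\end{align}

\emph{Second iteration.} By Lemma~\ref{lem:onestep}(ii),~\eqref{eqn:pi1lower} and~\eqref{eqn:r1},
\begin{align}\label{eqn:ell2}
\frac{\pi_1}{h_1}\le\ell_2+2K\omega r_1\le\ell_2\Big(1+\frac{2K\omega r_1}{\pi_1}\Big)\le\ell_2\,\ee^{C\chi}.
\end{align}
In the other direction,~\eqref{eqn:crude},~\eqref{eqn:pi1upper},~\eqref{eqn:r1} and $\omega\le1/z$ give $\ell_2\le C\chi^2$. Hence $\ell_2\le\sqrt{\ell_2}\le C\chi$, and
\begin{align*}
\rho_2\ge1-\ell_1-\ell_2\ge\max\{\tfrac12,\ee^{-C\chi}\}.
\end{align*}

\emph{Change of curvature.} Lemma~\ref{lem:onestep}(ii) shows that $\|u_1\pm u_0\|\le4K\omega a/\pi_0=4Ka/z$ for one of the two signs. Assumption~\ref{as:smooth} and the last inequality in~\eqref{eqn:rho} give $\|H_1-H_0\|\le K(\ell_1+\ell_2)$ in our units. Therefore $|h_1-h_0|\le C\chi$, and so $h_1\le h_0\ee^{C\chi}$.

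\emph{Conclusion.} By Lemma~\ref{lem:onestep}(iii),
\begin{align*}
z_2\le\frac{\omega_1}{\omega_2\rho_2}\Big(\frac{r_1^2}{\ell_2}+r_1\Big).
\end{align*}
If $r_1^2<\ell_2$, the right-hand side is at most $6$, which contradicts $z_2>Z$. Hence $\ell_2/r_1\le\sqrt{\ell_2}\le C\chi$. Together with~\eqref{eqn:pi1lower}-\eqref{eqn:ell2}, this yields
\begin{align*}
z_2\le\frac{\omega_0}{\omega_2}\,\frac{r_1^2}{\ell_2}\,\ee^{C\chi}
\le\frac{\omega_0}{\omega_2}\,z\,\frac{\max\{a',\epsilon\}^2}{a^2}\,\ee^{C_1\chi}
\le\frac{\omega_0}{\omega_2}\,z\,\ee^{J+C_1\chi}.
\end{align*}
Finally, suppose that $\log z+J\le0$. Then $a'<a\le C\sqrt z$, so $\chi\le C$ and $z_2\le C$. This contradicts $z_2>Z$ if $Z_1$ is large enough.
\end{proof}

To bound the time which the walk spends above the threshold, we use for $L\ge1$ the test function
\begin{align*}
g(y)=L(1-\ee^{-y/4})+L^2(1-\ee^{-y/L}),\qquad y\ge0.
\end{align*}
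The second term counts the moves, and the first one absorbs the error $C_1\chi$. The function $g$ is concave, with $0\le g\le2L^2$ and $|g''|\le g'\le2L$, and
\begin{align*}
|g''(y)|=\tfrac{L}{16}\ee^{-y/4}+\ee^{-y/L}
\end{align*}
is decreasing. For $B\ge0$, we set $g_B(y)=g(y)+B$ if $y>0$ and $g_B(y)=0$ if $y\le0$.

\begin{lem}\label{lem:drift}
Let $L\ge1+\log(1/\omega_k)$. Suppose that $B=3L^2$, or that $B=0$ and Assumption~\ref{as:smallball} holds. There is a constant $Z\ge Z_1$ such that, with $c_0=\delta^3/(4\ee)$, the condition $Z<z_k\le1/\omega_k$ implies
\begin{align*}
\EE_k\Big[\one_{\mathcal A}\Big(g_B(\log z_{k+\nu})-2L\log\frac{\omega_k}{\omega_{k+\nu}}\Big)\Big]\le g_B(\log z_k)-c_0.
\end{align*}
\end{lem}

\begin{proof}
Let $y=\log z_k\in(1,L]$. The function $g_B$ is nonnegative, and it is increasing and $2L$-Lipschitz on $(0,\infty)$. By Lemma~\ref{lem:twostep} and $\EE_k[\chi]\le3\ee^{-y/2}$, the left-hand side is therefore at most
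\begin{align}\label{eqn:driftstart}
\EE_k[g_B(y+J)]+6C_1L\ee^{-y/2}.
\end{align}
Consider the increment $g_B(y+J)-g_B(y)$. If $a\le\epsilon$, it is at most $-g'(y)\le-|g''(y)|$. If $a'\le\epsilon<a$, it vanishes. On the remaining event, exchanging $a$ and $a'$ changes the sign of $J$. Under the expectation, we may thus replace the increment there by $\frac12Q(|J|)$, where
\begin{align*}
Q(j)=g_B(y+j)+g_B(y-j)-2g_B(y).
\end{align*}
For $j<y$, Taylor's formula and the monotonicity of $|g''|$ give
\begin{align*}
Q(j)\le-\tfrac12\min\{j,1\}^2|g''(y)|.
\end{align*}
For $j\ge y$ and $B=3L^2$, the same bound holds because $Q(j)\le5L^2-6L^2$. For $j\ge y$ and $B=0$, it holds up to an additional term $2L(j-y)$, because $Q(j)\le g(2y)+g(0)-2g(y)+2L(j-y)$.

With conditional probability at least $\delta$ we have $a'\ge(1+\delta)a$. On this event, either $a\le\epsilon$, or $\min\{a,a'\}>\epsilon$ and $J\ge\delta$. Consequently,
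\begin{align*}
\EE_k[g_B(y+J)]\le g_B(y)-\tfrac14\delta^3|g''(y)|+R,
\end{align*}
where $R=0$ if $B=3L^2$. If $B=0$, Assumption~\ref{as:smallball} gives
\begin{align*}
R=2L\,\EE_k[\max\{J-y,0\}]\le6L\ee^{-y/3}\,\EE_k[(a'/a)^{2/3}]\le CL\ee^{-y/3}.
\end{align*}
Now $|g''(y)|\ge\frac L{16}\ee^{-y/4}+\ee^{-1}$ and $y>\log Z$. For a large enough constant $Z$, the term $\frac1{64}\delta^3L\ee^{-y/4}$ dominates the sum of $R$ and the last term in~\eqref{eqn:driftstart}. The claim follows.
\end{proof}

\section{Convergence for small step sizes}\label{sec:upper}

\subsection{General sketches}

\begin{thm}\label{thm:general}
Let Assumptions~\ref{as:smooth}-\ref{as:dispersion} and condition~\eqref{eqn:omega} hold. There is $c>0$, depending only on $K$ and $\delta$, such that the iterates of Algorithm~\ref{alg:EM} satisfy, for all $N$,
\begin{align*}
\tfrac12\EE\big[\|x_N-\hat x\|^2\big]\le\EE[D_N]\le2\exp\Big(-\frac{c\,\theta N}{(1+\log(1/\omega_N))^2}\Big)D_0.
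\end{align*}
\end{thm}

\begin{proof}
Let $L=1+\log(1/\omega_N)$. We may assume $\omega_k=\omega_N$ for $k>N$. Let $B=3L^2$ and take $Z$ from Lemma~\ref{lem:drift}. Fix a time $j$, and let $\tau$ be the first $k\ge j$ such that
\begin{align*}
z_k\le Z,\qquad\text{or}\qquad k>j\ \text{ and }\ \ell_k>\rho_{k-1}/5.
\end{align*}
We first bound $\tau$, using the potential
\begin{align*}
\Psi_k=\one_{\{k<\tau\}}\Big(g_B(\log z_k)+2L\log\frac{\omega_k}{\omega_N}\Big)\in[0,7L^2].
\end{align*}
Let $j\le k<\tau$. If $z_k>1/\omega_k$, then $\ell_{k+1}\ge\pi_k>\rho_k$, so $\tau=k+1$ and $\Psi_{k+1}=0\le\Psi_k-c_0$. Now let $z_k\le1/\omega_k$. The event $k+\nu<\tau$ is contained in $\mathcal A$, since on it $\ell_{k+1}\le\rho_k/5$ and, if $\nu=2$, also $\ell_{k+2}\le\rho_{k+1}/5\le\frac6{25}\rho_k$. Lemma~\ref{lem:drift} therefore gives $\EE_k[\Psi_{k+\nu}]\le\Psi_k-c_0$.

Thus every move which starts before $\tau$ takes at most two iterations and lowers the nonnegative potential by $c_0$ in expectation. Summing over consecutive moves yields $\EE_j[\tau-j]\le14L^2/c_0$. With $N_0=\lceil28L^2/c_0\rceil+2$, the event $\tau+2\le j+N_0$ hence has conditional probability at least $\frac12$.

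At time $\tau$ there are two possibilities. If $z_\tau\le Z$, we apply Lemma~\ref{lem:boundary}. Otherwise $\ell_\tau>\rho_{\tau-1}/5$, and~\eqref{eqn:crude} together with Lemma~\ref{lem:onestep}(i) shows that $D_{\tau-1}-D_\tau\ge c\ell_\tau^2\ge c\rho_{\tau-1}^2$. In both cases,~\eqref{eqn:rho} and the monotonicity of $D_k$ give $\EE_\tau[D_{\tau+2}]\le(1-c\theta)D_j$. It follows that
\begin{align*}
\EE_j[D_{j+N_0}]\le(1-\tfrac12c\theta)D_j,
\end{align*}
where we may take $c\le1$. Applying this $\lfloor N/N_0\rfloor$ times proves the theorem.
\end{proof}

\begin{ex}[Summable step sizes]
Let $\omega_k=\omega_02^{-k^p}$ with $0<p<\frac12$. Then~\eqref{eqn:omega} holds, and $\EE[D_k]\le2\exp(-c'k^{1-2p})D_0$ for some $c'>0$. For $\omega_k=(1+k/(2q))^{-q}$ with any $q>0$, the exponent is of order $k/\log^2k$. Since $D_k$ is monotone, $x_k\to\hat x$ also almost surely. In contrast, the Kaczmarz method without momentum satisfies $\|e_k\|\ge\|e_0\|\prod_{i<k}(1-\omega_i)$, so it does not converge to $\hat x$ for any summable sequence with $\omega_k<1$.
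\end{ex}

\begin{rem}
For arbitrary starting points, Assumption~\ref{as:dispersion} cannot be dropped. Let $\varphi=\frac12\|\cdot\|^2$, $T=I$ and $\omega_k=\omega<1$. Suppose that $e_k=qu_k+f$ with $q>0$ and a unit vector $f\perp u_k$. Then $d_{k+1}^*=qu_k+\omega f$ and $e_{k+1}=(1-\omega)f$. The cotangent $q$ of the angle between error and momentum direction is therefore mapped to $\omega/q$. At the fixed point $q=\sqrt\omega$, every iteration has $D_{k+1}/D_k=(1-\omega)^2/(1+\omega)\ge1-3\omega$.
\end{rem}

We turn to the sparse Kaczmarz method. Here $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|^2$ with $\lambda>0$, and $\nabla\varphi^*$ is the soft shrinkage $\mathcal S_\lambda$. Assumption~\ref{as:smooth} fails in general. Assumption~\ref{as:errorbound} holds, because $F(x^*)\le\gamma\|\A\mathcal S_\lambda(x^*)-b\|^2$ on $V$ for some $\gamma>0$ by~\cite[Lemma~3.1]{SL19}. Let $P$ be the coordinate projection onto the support of $\hat x$, and let $\hat\theta$ be the smallest positive eigenvalue of $P\,\EE[T]P$.

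\begin{cor}\label{cor:sparse}
Let $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|^2$, let $\omega_k=\omega$, and let Assumption~\ref{as:dispersion} hold. Almost surely on the event that $\sign(x_k)=\sign(\hat x)$ for all large $k$, we have
\begin{align*}
\limsup_{k\to\infty}\|x_k-\hat x\|^{1/k}\le\exp\Big(-\frac{c\,\hat\theta}{(1+\log(1/\omega))^2}\Big),
\end{align*}
where $c$ depends only on $\delta$. For Lebesgue almost every $b\in\mathcal R(\A)$, this event has probability one.
\end{cor}

\begin{proof}
By optimality of $\hat x$, there is $\hat x^*\in V$ with $\mathcal S_\lambda(\hat x^*)=\hat x$. If $\sign(x_k)=\sign(\hat x)$, then $x_k-\hat x=P(x_k^*-\hat x^*)\in PV$. If this holds for all $k\ge j-1$, then~\eqref{eqn:recursion} gives, for $k\ge j$,
\begin{align*}
x_{k+1}-x_k=\omega PT_kPe_k+\beta_k(x_k-x_{k-1}),\qquad\langle e_{k+1},x_k-x_{k-1}\rangle=0.
\end{align*}
This is the recursion~\eqref{eqn:recursion} for the points $x_k-\hat x$, with $F=\frac12\|\cdot\|^2$, the matrices $PT_kP$ and the subspace $PV=\mathcal R(P\,\EE[T]P)$. It satisfies Assumptions~\ref{as:smooth}-\ref{as:dispersion} with constants $1$, $\hat\theta$ and $\delta$. By Theorem~\ref{thm:general} and the Borel-Cantelli lemma, this recursion, started at time $j$, almost surely converges at the stated rate. A union over $j$ proves the first claim.

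The set $\mathcal N=\{x^*\in V:|x_i^*|=\lambda\text{ for some }i\}$ is a finite union of proper affine subspaces of $V$. Since $\dim V=\dim\mathcal R(\A)$, its image under the Lipschitz map $x^*\mapsto\A\mathcal S_\lambda(x^*)$ is a null set in $\mathcal R(\A)$. Let $b$ lie outside this image. Lemma~\ref{lem:onestep}(i) does not use Assumption~\ref{as:smooth}, so $D_k\to0$ almost surely. Every accumulation point $x^*$ of the bounded sequence $x_k^*$ then satisfies $\mathcal S_\lambda(x^*)=\hat x$, and hence $x^*\notin\mathcal N$. Near such a point, $\sign(\mathcal S_\lambda(\cdot))$ is constant, which proves the second claim.
\end{proof}

\begin{rem}\label{rem:sparse}
For single rows and $\xi=1$, we have $\|PTP\|=\|\A_iP\|^2/\|\A_i\|^2$. If the entries of each row have comparable size, this is about the fraction of nonzero entries of $\hat x$. Once the signs have settled, the sparse method with the standard step size is thus the Euclidean method with a small relaxation parameter.
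\end{rem}

\subsection{Sketches with a small ball bound}

The preceding proof charges $L^2$ iterations for every visit of the walk to an end of its interval. If the jumps have light tails, such visits come in clusters, and the average cost is only of order $L$.

\begin{thm}\label{thm:smallball}
Let Assumptions~\ref{as:smooth}-\ref{as:smallball} hold, let $\omega_k=\omega$ and $L=1+\log(1/\omega)$. There is $c>0$, depending only on $K$, $\delta$ and $\Gamma$, such that for all $N$,
\begin{align*}
\EE[D_N]\le3\exp\Big(-\frac{cN}{L/\theta+L^2}\Big)D_0.
\end{align*}
\end{thm}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:drift} with $B=0$. Lemma~\ref{lem:onestep}(i) gives $\EE[D_N]\le(1-\omega\theta)^ND_0$, so we may assume that $\omega$ is smaller than a suitable constant. Call a time $k$ \emph{interior} if $Z<z_k<1/(10K\omega)$. Let $\Psi_k=g(\log z_k)$ at interior times and $\Psi_k=0$ at all other times. With a constant $c_1\le\frac12$ to be chosen, put
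\begin{align*}
\eta=\frac{c_1}{L/\theta+L^2},\qquad\Phi_k=D_k(1+\eta\Psi_k)\in[D_k,2D_k].
\end{align*}
We show that, from every state with $D_k>0$, one or two iterations reduce $\Phi$ by a factor $1-c\eta$ in expectation.

We begin with a rough bound. If $\pi_k>0$, then $z_{k+1}\le(a^2\rho_k/\pi_k+a)\rho_k/\rho_{k+1}$ by~\eqref{eqn:crude}, unless $D_{k+1}=0$. Hence
\begin{align*}
\Psi_{k+1}\le2L\log_+z_{k+1}\le2L\Big(\log_+\frac{\rho_k}{\pi_k}+2a+\frac{\rho_k^2}{\rho_{k+1}^2}\Big).
\end{align*}
Since $2\theta D_{k+1}\le\min\{\rho_k^2,\rho_{k+1}^2\}$, we obtain
\begin{align}\label{eqn:reentry}
\eta\,\EE_k[D_{k+1}\Psi_{k+1}]\le Cc_1\rho_k^2\Big(1+\log_+\frac{\rho_k}{\pi_k}\Big).
\end{align}

\emph{Case 1: $z_k\ge1/(10K\omega)$.} Here $\pi_k\ge\rho_k/(10K)$. Lemma~\ref{lem:onestep}(i) and~\eqref{eqn:reentry} give $\EE_k[\Phi_{k+1}]\le D_k-c\rho_k^2+Cc_1\rho_k^2$. For small $c_1$, this is at most $(1-c\theta)D_k$.

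\emph{Case 2: $z_k\le Z$.} By~\eqref{eqn:crude}, we have $\ell_{k+1}\le C\omega(1+a)\rho_k$, and so $\rho_{k+1}\le C(1+a)\rho_k$. If $a\ge\sqrt\omega$, Lemma~\ref{lem:onestep}(iii) gives $\pi_{k+1}\ge c\rho_ka^2/(1+a)$. We apply~\eqref{eqn:reentry} at time $k+1$ on this event and use $\Psi_{k+2}\le2L^2$ on its complement. By Assumption~\ref{as:smallball},
\begin{align*}
\eta\,\EE_k[D_{k+2}\Psi_{k+2}]
&\le Cc_1\rho_k^2\,\EE_k\big[(1+a)^2(1+\log(1+1/a))\big]+2\Gamma\sqrt\omega\,\eta L^2D_k\\
&\le Cc_1\rho_k^2.
\end{align*}
With Lemma~\ref{lem:boundary}, we get $\EE_k[\Phi_{k+2}]\le(1-c\theta)D_k$ for small $c_1$.

\emph{Case 3: $k$ is interior.} Let $\nu'=\nu$ if $k+1$ is interior, and $\nu'=1$ otherwise. Suppose that $\Psi_{k+\nu'}\ne0$ and $a,a'\le\omega^{-1/2}$. Then $\nu'=\nu$, and the times $k,\dots,k+\nu$ are interior. For small $\omega$, inequality~\eqref{eqn:crude} gives first $\ell_{k+1}\le\rho_k/5$ and then $\ell_{k+2}\le\rho_k/4$, so $\mathcal A$ occurs. The event $\max\{a,a'\}>\omega^{-1/2}$ has conditional probability at most $2\omega$. By Lemma~\ref{lem:drift},
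\begin{align*}
\EE_k[\Psi_{k+\nu'}]\le\Psi_k-c_0+4\omega L^2\le\Psi_k-c_0/2.
\end{align*}
As $D_{k+\nu'}\le D_k$, it follows that $\EE_k[\Phi_{k+\nu'}]\le(1-c_0\eta/4)\Phi_k$.

Since $\eta\le\theta$, all three cases give the factor $1-c\eta$. We concatenate $i$ such moves, which take at most $2i$ iterations. This gives $\EE[D_{2i}]\le2(1-c\eta)^iD_0$, and the theorem follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now run Algorithm~\ref{alg:EM} with the Gaussian rows of Example~\ref{ex:sketches}(iii), for $n\ge7$ and $\omega_k\le\frac12$. All constants in this section are absolute. We have $x_k=x_k^*$, $h_k=1$, $D_k=\frac n2\rho_k^2$ and $T_k=v_kv_k^T$.

The iteration has an explicit description. Suppose that $e_k$ and $d_k^*$ are neither parallel nor orthogonal. After rescaling, we can write $e_k=q_ku+f$, where $u=\pm u_k$, $q_k>0$ and $f\perp u$ is a unit vector. Decompose $v_k=\kappa_0u+sw$, where $s=(1-\kappa_0^2)^{1/2}$ and $w\perp u$ is a unit vector, and let $\kappa=\langle w,f\rangle$. Then~\eqref{eqn:recursion} reads
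\begin{align}\label{eqn:explicit}
d_{k+1}^*=q_ku+tw,\qquad e_{k+1}=f-tw,\qquad t=\omega_ks(q_k\kappa_0+s\kappa).
\end{align}
Given the past, $\kappa_0$ and $\kappa$ are independent, and they are coordinates of uniform unit vectors in dimensions $n$ and $n-1$. By induction, the supposition holds almost surely for all $k\ge1$. In particular $e_k\ne0$, and the variables $a_k=r_k/\rho_k$ are independent and identically distributed by rotation invariance. They have a bounded density, and $\EE[a_k^4]\le3$.

Our first lemma is a two-sided version of Lemma~\ref{lem:twostep} in the middle of the interval. Let $X_k=\log(\sqrt{\omega_k}\,z_k)$ and $\Lambda_k=\log(1/\omega_k)$.

\begin{lem}\label{lem:middle}
Let $\omega_k$ be smaller than a suitable constant. If $|X_k|\le\Lambda_k/6$ and $|\log a_k|\le\Lambda_k/6$, then $\rho_{k+1}\ge(1-2\omega_k^{1/3})\rho_k$ and
\begin{align*}
\big|X_{k+1}+X_k-2\log a_k-\tfrac12\log(\omega_k/\omega_{k+1})\big|\le C\omega_k^{1/6}.
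\end{align*}
The condition on $a_k$ fails with probability at most $C\omega_k^{1/6}$.
\end{lem}

\begin{proof}
Write $\omega=\omega_k$ and use units in which $\rho_k=1$. Then $\omega^{2/3}\le\pi_k\le\omega^{1/3}$, and Lemma~\ref{lem:onestep}(ii) gives $\pi_k\le\ell_{k+1}\le(1+2\omega^{1/6})\pi_k\le2\omega^{1/3}$. Hence $|\rho_{k+1}-1|\le2\omega^{1/3}$ and $\ell_{k+1}/a_k\le2\omega^{1/6}$. Lemma~\ref{lem:onestep}(iii) yields $\pi_k\pi_{k+1}=\omega a_k^2(1+O(\omega^{1/6}))$, and we take logarithms. The last statement follows from the bounded density and $\EE[a_k^2]=1$.
\end{proof}

The second lemma shows that, on average, only a fraction of order $1/L$ of the iterations is productive.

\begin{lem}\label{lem:typical}
Let $\omega_k=\omega$ be smaller than a suitable constant and let $\Lambda=\log(1/\omega)$. Then
\begin{align*}
\limsup_{N\to\infty}\frac1N\,\EE\Big[\log\frac{D_0}{D_N}\Big]\le\frac{C}{n\Lambda}.
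\end{align*}
\end{lem}

\begin{proof}
Let $k\ge1$ and put $G=sa_k$, so that $|t|/q_k=G/z_k$. Define
\begin{align*}
\zeta_k=\tfrac12\log(1+G^2/z_k^2),\qquad\Delta_k=\log|1-t/\kappa|-\log\|f-tw\|.
\end{align*}
We compute the angle between the two vectors in~\eqref{eqn:explicit}, using $\|f-tw\|^2=1-\kappa^2+(\kappa-t)^2$. This gives
\begin{align}\label{eqn:zq}
z_{k+1}=\frac1\omega\,\frac{G}{\sqrt{z_k^2+G^2}}\,\sqrt n|\kappa|\,\ee^{\Delta_k},\qquad
q_{k+1}^2\le\frac{G^2}{z_k^2+G^2}\,\frac{(\kappa-t)^2}{1-\kappa^2}.
\end{align}
The ratio $\kappa^2/(1-\kappa^2)$ is a quotient of independent chi-squared variables with $1$ and $n-2$ degrees of freedom. Therefore
\begin{align}\label{eqn:moments}
\EE_k\Big[\frac{\kappa^4}{(1-\kappa^2)^2}\Big]=\frac{3}{(n-4)(n-6)},\qquad
\EE_k\Big[\frac{t^2}{1-\kappa^2}\Big]\le\frac{C\omega^2(1+q_k^2)}n.
\end{align}

\emph{Step 1: the decrease is controlled by $\zeta_k$.} We have $G^2/(z_k^2+G^2)\le(1+a_k^2)\min\{1,z_k^{-2}\}$. Moreover, $\min\{1,z_k^{-2}\}\le C\EE_k[\zeta_k]$, because $G\ge c$ with conditional probability at least $\frac12$. By~\eqref{eqn:zq},~\eqref{eqn:moments} and the Cauchy-Schwarz inequality,
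\begin{align*}
\EE_k[q_{k+1}^2]\le\frac Cn\Big(\min\{1,\EE_k[\zeta_k]\}+\omega^2(1+q_k^2)\Big).
\end{align*}
The first iteration gives $q_1^2\le a_0^2/(n-a_0^2)$, so $\EE[q_k^2]\le C$ for all $k\ge1$ by induction. Furthermore,
\begin{align*}
\log\frac{D_k}{D_{k+1}}=\log\frac{1+q_k^2}{\|f-tw\|^2}\le q_k^2+\frac{2|t\kappa|}{1-\kappa^2},
\end{align*}
and the last term has expectation at most $C\omega/n$ by~\eqref{eqn:moments}. Since $D_1\ge D_0/4$, we arrive at
\begin{align}\label{eqn:decrease}
\EE\Big[\log\frac{D_0}{D_N}\Big]\le C+\frac Cn\Big(N\omega+\sum_{k=1}^N\EE[\zeta_k]\Big).
\end{align}

\emph{Step 2: moment bounds.} We have $1-t/\kappa=(1-\omega s^2)(1-\vartheta/(\sqrt n\kappa))$, where $\vartheta=\omega sq_k\sqrt n\kappa_0/(1-\omega s^2)$. Given the past, $\sqrt n\kappa$ is independent of $\vartheta$ and has a bounded density. Also, $\int_\RR\log^2|1-\vartheta/x|\,dx=C|\vartheta|$. The second term of $\Delta_k$ is at most $|t|/\sqrt{1-\kappa^2}$ in modulus. Hence $\EE_k[\Delta_k^2]\le C\omega(1+q_k^2)$, and so $\EE[\Delta_k^2]\le C\omega$.

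The conditional laws of $\log s$, $\log a_k$ and $\log(\sqrt n|\kappa|)$ do not depend on the past and have bounded second moments. We can therefore write $\log(G\sqrt n|\kappa|)=\mu+U_k$, where $\mu$ is deterministic, $|\mu|\le C$, $\EE_k[U_k]=0$ and $\EE_k[U_k^2]\le C$.

The first iteration gives $(1-\omega)a_0\le\omega z_1\le a_0$. In~\eqref{eqn:zq}, the factor $G/\sqrt{z_k^2+G^2}$ is at most $1$, which shows that $\EE[\log_+^2z_k]\le C\Lambda^2$ for all $k\ge1$. It is also at least $G/((1+G)\max\{1,z_k\})$, which then shows that $\EE[\log^2z_k]\le C\Lambda^2$.

\emph{Step 3: the average of $\zeta_k$.} For $Y_k=\log z_k-\frac12(\Lambda+\mu)$, the identity in~\eqref{eqn:zq} becomes $Y_{k+1}=-Y_k-\zeta_k+U_k+\Delta_k$. Squaring gives
\begin{align*}
Y_{k+1}^2-Y_k^2\le{}&-(\Lambda+\mu)\zeta_k+\big(2\zeta_k\log z_k+\tfrac32\zeta_k^2\big)\\
&-2Y_k(U_k+\Delta_k)+3(U_k+\Delta_k)^2.
\end{align*}
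We claim that $2\zeta_k\log z_k+\frac32\zeta_k^2\le2G^2$. For $z_k\ge1$, this follows from $\zeta_k\le\min\{G^2/(2z_k^2),G/2\}$. For $z_k<1$, it follows from $\log z_k=\frac12\log(z_k^2+G^2)-\zeta_k\le G/2-\zeta_k$. By Step~2, we have $\EE[Y_kU_k]=0$ and $\EE|Y_k\Delta_k|\le C\Lambda\sqrt\omega\le C$. Taking expectations and summing, we find
\begin{align*}
(\Lambda+\mu)\sum_{k=1}^N\EE[\zeta_k]\le C\Lambda^2+CN.
\end{align*}
Inserting this into~\eqref{eqn:decrease} completes the proof.
\end{proof}

\begin{thm}\label{thm:lower}
Consider Algorithm~\ref{alg:EM} with the Gaussian rows of Example~\ref{ex:sketches}(iii) and $n\ge7$.
\begin{enumerate}
\item[(i)] There are absolute constants $c,C,\omega_*>0$ such that, for $\omega_k=\omega\le\omega_*$ and $L=1+\log(1/\omega)$,
\begin{align*}
\exp\Big(-\frac{C}{nL+L^2}\Big)&\le\liminf_{k\to\infty}\EE\big[\|x_k-\hat x\|^2\big]^{1/k}\\
&\le\limsup_{k\to\infty}\EE\big[\|x_k-\hat x\|^2\big]^{1/k}\le\exp\Big(-\frac{c}{nL+L^2}\Big).
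\end{align*}
\item[(ii)] Let $\frac12<p\le1$ and $\omega_k=\omega_02^{-k^p}$. If $\omega_0$ is small enough, then $\inf_k\|x_k-\hat x\|>0$ with positive probability.
\end{enumerate}
\end{thm}

\begin{proof}
The first iteration gives $X_1=\log(a_0/\sqrt{\omega_1})+O(\omega_0)$. Hence, in both parts, the event $|X_1|\le1$ has positive probability. It is independent of $a_1,a_2,\dots$. For $k\ge1$, let
\begin{align*}
W_j^{(k)}=2\sum_{i=0}^{j-1}(-1)^{i+1}\log a_{k+i}.
\end{align*}
The summands are independent and $|\EE W_j^{(k)}|\le C$. Their third absolute moments are bounded, and their variances are bounded below by Assumption~\ref{as:dispersion}. For even $j$, the law of $W_j^{(k)}$ is symmetric.

(i) The upper bound is Theorem~\ref{thm:smallball}. Lemma~\ref{lem:typical} and Jensen's inequality give the lower bound $\exp(-C/(nL))$. It remains to prove the lower bound $\exp(-C/L^2)$, since the larger of the two implies the claim.

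Let $\Lambda=\log(1/\omega)$ and $N=2\lceil c_2\Lambda^2\rceil$, and suppose that $|X_k|\le\Lambda/12$. Consider the event that
\begin{itemize}
\item $|\log a_{k+i}|\le\Lambda/6$ for all $i<N$,
\item $|W_j^{(k)}|\le\Lambda/24$ for all $j\le N$,
\item $W_N^{(k)}\le-1$ if $X_k\ge0$, and $W_N^{(k)}\ge1$ if $X_k<0$.
\end{itemize}
The first condition fails with probability at most $CN\omega^{1/6}$. For small $\omega$, the second one fails with probability at most $Cc_2$ by Kolmogorov's inequality. The third one holds with probability at least $\frac12-C/\sqrt N$ by symmetry and the Berry-Esseen theorem. Choosing first $c_2$ and then $\omega_*$ small, the event has conditional probability at least $\frac14$.

On this event, Lemma~\ref{lem:middle} applies inductively at the times $k,\dots,k+N-1$. Indeed, it gives
\begin{align*}
\big|(-1)^jX_{k+j}-X_k-W_j^{(k)}\big|\le CN\omega^{1/6}\le1,
\end{align*}
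and hence $|X_{k+j}|\le\Lambda/8+1\le\Lambda/6$ for $j\le N$. The second and third conditions imply $|X_{k+N}|\le\Lambda/12$. Moreover, $D_{k+N}\ge(1-2\omega^{1/3})^{2N}D_k\ge D_k/2$. Repeating the argument, we get
\begin{align*}
\EE[D_{1+iN}]\ge8^{-i}\,\EE\big[D_1\one_{\{|X_1|\le1\}}\big]\qquad\text{for all }i.
\end{align*}
Since $D_k$ is monotone, this proves the lower bound $8^{-1/N}\ge\exp(-C/L^2)$.

(ii) Since $p>\frac12$, the law of the iterated logarithm shows that
\begin{align*}
W^*=\sup_{k\ge1}\Big(|W_{k-1}^{(1)}|-\frac{\log2}{6}\,k^p\Big)
\end{align*}
is almost surely finite. Its law does not depend on $\omega_0$. Also, $\sum_k\omega_k^{1/6}\to0$ as $\omega_0\to0$. For small $\omega_0$, with probability at least $\frac12$ we therefore have $W^*\le\Lambda_0/6-3$ and $|\log a_k|\le\Lambda_k/6$ for all $k\ge1$. We intersect this event with $\{|X_1|\le1\}$.

The numbers $\frac12\log(\omega_k/\omega_{k+1})$ are nonincreasing and lie in $(0,1)$, so their alternating sums are at most $1$ in modulus. For small $\omega_0$, the errors in Lemma~\ref{lem:middle} also sum to at most $1$. By induction, $|X_k|\le|W_{k-1}^{(1)}|+3\le\Lambda_k/6$ for all $k\ge1$. The lemma then gives $\rho_k\ge\rho_1\prod_{i\ge1}(1-2\omega_i^{1/3})>0$ for all $k\ge1$.
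\end{proof}

\begin{rem}
In this example, the exact step size without momentum gives $\EE[D_k]=(1-1/n)^kD_0$. For $L\le n$, spending the one-dimensional search on the momentum parameter instead of the step size thus costs a factor of exactly the order $L$. This agrees qualitatively with Experiment~(I) in~\cite{LW23}, where exact momentum was much faster than the plain sparse Kaczmarz method but somewhat slower on average than exact steps. Our lower bound is not proved for that setting.
\end{rem}

\end{document}
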